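# On the Gap between Sparsity and Iteration Complexity in Boosting: Nearly Tight Quadratic Bounds for Relaxed Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalev-Shwartz and Singer introduced a family of relaxed margins and showed that each can be maximized to accuracy $\epsilon$ on $m$ examples in $O(\log(m)/\epsilon^2)$ boosting iterations. For some relaxations, accurate predictors with far fewer weak hypotheses always exist. We determine, up to logarithmic factors, how much faster boosting is then guaranteed to be. Suppose that the relaxation confines the example weights to a convex set, and that every instance has an $\epsilon$-accurate predictor with $s$ weak hypotheses. We show that $O(s^2\log(m)\log^3(1/\epsilon))$ calls to the weak learner suffice, with unrestricted computation between calls. The bound extends to convex penalties if $s$ is measured for the penalty divided by four. We then show that the square is necessary. There is a relaxation in the family, on polynomially many examples in $1/\epsilon$, for which $O(\sqrt{\log(1/\epsilon)}/\epsilon)$ hypotheses always suffice and yet $\Omega(1/\epsilon^2)$ calls are needed. The lower bound uses real-valued hypotheses. It holds for randomized boosters that may query any distribution and always receive a hypothesis of largest edge.

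## 1 Introduction

A boosting algorithm has two natural costs. The number of calls to the weak learner is paid during training, and the number of weak hypotheses in the final predictor is paid at every prediction. The first is an upper bound on the second. Shalev-Shwartz and Singer [SSS08] used this fact to obtain a trade-off between accuracy and sparsity for a large family of relaxed margins. Each member of the family is given by a convex function $f$ that penalizes or constrains the distribution over the examples. Their algorithm makes $O(\log(m)/\epsilon^2)$ calls whatever $f$ is.

For a particular $f$ this bound may be loose, and the obvious limit to improving it is sparsity. Let $S(f,\epsilon)$ be the number of weak hypotheses that an $\epsilon$-accurate predictor needs in the worst case. Let $T(f,\epsilon)$ be the number of calls that the best booster for $f$ needs in the worst case. For the hard margin the two agree up to a logarithmic factor when $\epsilon$ is at least of order $1/\sqrt m$. One might expect them to agree for every relaxation.

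We show that the true relation is quadratic. If $f$ is the indicator function of a convex set, then Thm. 3 gives
$$S(f,\epsilon)\;\le\;T(f,\epsilon)\;\le\;O\big(S(f,\epsilon)^2\,\log(m)\log^3(1/\epsilon)\big).$$
For a general convex $f$ the same holds with $S(f/4,\epsilon)$ on the right. In the other direction, Thm. 7 gives, for every $2\le N\le 1/(12\epsilon)^2$, a norm constraint in the family of [SSS08] with $m=\mathrm{poly}(1/\epsilon)$ and
$$S(f,\epsilon)=O\big(\sqrt{N\log N}\big),\qquad T(f,\epsilon)>N .$$

Thus sparsity $1/\epsilon$ is a threshold for constraint relaxations. For $\alpha<1$, sparsity $\epsilon^{-\alpha}$ always lowers the exponent of $1/\epsilon$ in the bound of [SSS08] from $2$ to $2\alpha$, and in general no further. For $\alpha>1$, there are relaxations of sparsity $O(\epsilon^{-\alpha})$ for which the bound of [SSS08] is optimal up to a constant depending on $\alpha$.

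**Related Work** Klein and Young [KY99] proved a lower bound on the support of approximate strategies in matrix games, which limits the speed of hard margin boosting. Grønlund, Larsen and Mathiasen [GLM19] showed that the hard margin sparsity is $\Theta(\log(m\epsilon^2)/\epsilon^2)$ for $\epsilon$ between a constant multiple of $1/\sqrt m$ and a small constant. For distributions capped at $1/k$, the iteration bound improves to $O(\log(m/k)/\epsilon^2)$ [WGV08]. These results concern specific relaxations, and the lower bounds among them show that no sparse predictor exists. No argument of that kind can prove Thm. 7.

A parallel question arises in convex optimization. Srebro and Sridharan [SS12] bound oracle complexity from below by the fat-shattering dimension. Bullins, Guzmán, Martínez-Rubio and Molina [BGMM26] bound it from above in terms of the sequential fat-shattering dimension, and show that the two dimensions nearly agree in the nondual $\ell_p/\ell_q$ settings. Our upper bound needs no sequential quantity, since it assumes only that sparse solutions exist. A sparse predictor is a short certificate for the value of the margin. Our results are therefore an analogue of the quadratic relation between decision tree depth and certificate complexity [BdW02], although the proofs are different.

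We borrow several ideas. The passage from rounding to determinants follows the volume argument of Lovász, Spencer and Vesztergombi [LSV86]. Lemma 5 applies the maximal volume principle of Goreinov and Tyrtyshnikov [GT01]. Lemma 6 combines Grünbaum's center of gravity bound [Grü60] with strong convexity, and the algorithm built around it is a level method [LNN95].

In the construction, sparsification by repeated coloring follows [GLM19], with the coloring theorem of Lovett and Meka [LM15]. Sums along the paths of a tree are a known critical example in approximation theory [Lif12]. Hiding affine functions behind small offsets goes back to Nemirovski and Yudin [NY83]. Treating spread and concentrated queries differently is familiar from lower bounds for parallel boosting [KL24].

## 2 Notation and basic definitions

An instance is a matrix $A\in[-1,1]^{m\times n}$ with entries $A_{i,j}=y_ih_j(\mathbf x_i)$, where $(\mathbf x_i,y_i)$ are the examples and $h_j$ the weak hypotheses. We assume $m\ge2$ and place no bound on $n$. We write $\mathbb S^m$ for the probability simplex, $\mathbb B_p^m$ for the unit $\ell_p$ ball, $\mathbf 1$ for the all-ones vector, $\dagger$ for the transpose, and $[x]_+=\max\{0,x\}$. Logarithms are natural unless a base is shown.

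A *relaxation* is a closed convex function $f:\mathbb R^m\to\mathbb R\cup\{\infty\}$ that is finite somewhere on $\mathbb S^m$. It is a *constraint relaxation* if it takes only the values $0$ and $\infty$. The relaxed margin of $\mathbf w\in\mathbb B_1^n$ is $M_f(A\mathbf w)$, where
$$M_f(\mathbf z)=\min_{\mathbf d\in\mathbb S^m}\big(\langle\mathbf d,\mathbf z\rangle+f(\mathbf d)\big).$$
Note that $M_f$ is non-decreasing in each coordinate.

The family of [SSS08, Thm. 7] consists of those $f$ that have minimum zero, are finite near the origin, and whose conjugate $f^\star$ does not increase when a coordinate is shrunk toward zero. For these functions, $M_f(A\mathbf w)$ equals the objective $\max_\gamma(\gamma-f^\star([\gamma-A\mathbf w]_+))$ used there [SSS08, Lemma 8].

By Fenchel duality, every polytope $P\subset\mathbb R^m$ satisfies
$$\max_{\mathbf z\in P}M_f(\mathbf z)=\min_{\mathbf d\in\mathbb S^m}\Big(f(\mathbf d)+\max_{\mathbf z\in P}\langle\mathbf d,\mathbf z\rangle\Big).\tag{1}$$
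In particular, the optimal margin is
$$\rho=\max_{\mathbf w\in\mathbb B_1^n}M_f(A\mathbf w)=\min_{\mathbf d\in\mathbb S^m}\big(f(\mathbf d)+\|\mathbf d^\dagger A\|_\infty\big).\tag{2}$$
A vector $\mathbf w\in\mathbb B_1^n$ is *$\epsilon$-accurate* if $M_f(A\mathbf w)\ge\rho-\epsilon$.

**Definition 1 (sparsity)** *$S(f,\epsilon)$ is the least $s\ge1$ such that every instance with $m$ rows has an $\epsilon$-accurate vector with at most $s$ non-zero entries.*

A *booster* knows $f$ and $\epsilon$, and accesses $A$ through the weak learner. In each call it submits any $\mathbf d\in\mathbb S^m$. It receives the index and the entries of a column $\mathbf a$ that maximizes the edge $|\langle\mathbf d,\mathbf a\rangle|$. Its output is a vector in $\mathbb B_1^n$ supported on the columns received. Computation between calls is unrestricted, so totally corrective algorithms are included.

**Definition 2 (iteration complexity)** *$T(f,\epsilon)$ is the least $T$ such that some deterministic booster outputs an $\epsilon$-accurate vector after at most $T$ calls, for every instance and every way of breaking ties.*

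## 3 Sparsity bounds the number of iterations

In this section we show that the existence of sparse solutions is enough to speed up boosting.

**Theorem 3** *For every relaxation $f$ and every $\epsilon\in(0,1/2]$,*
$$S(f,\epsilon)\le T(f,\epsilon)\le c\,S(f/4,\epsilon)^2\,\log(m)\,\log^3(1/\epsilon),$$
*where $c$ is an absolute constant. For constraint relaxations, $f/4=f$.*

The first inequality is immediate. The proof of the second has three steps. Sparsity forces certain determinants to be small. Small determinants place the relevant distributions near a set of low dimension. Finally, such a set can be searched quickly. Throughout the section,
$$s=S(f/4,\epsilon),\qquad k=\big\lceil s\log_2\big(2e(1+1/\epsilon)\big)\big\rceil .$$

### 3.1 From sparsity to low dimension

Call a non-empty compact set $C\subseteq\mathbb S^m$ *$\Delta$-flat* if there is $\mathbf b\in\mathbb B_\infty^m$ such that
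$$f(\mathbf d)+\langle\mathbf d,\mathbf b\rangle\le M_f(\mathbf b)+\Delta\quad\text{for all }\mathbf d\in C.$$
For a constraint relaxation, the whole set of admissible distributions is flat, with $\mathbf b=\mathbf 0$.

**Lemma 4** *Let $\Delta\ge\epsilon$ and let $C$ be $\Delta$-flat. For all $\mathbf d_0,\dots,\mathbf d_k\in C$ and $\mathbf a_1,\dots,\mathbf a_k\in\mathbb B_\infty^m$,*
$$D:=\Big|\det\big(\langle\mathbf a_i,\mathbf d_j-\mathbf d_0\rangle\big)_{i,j=1}^k\Big|\le(176\,k\Delta)^k .$$

**Proof:** Assume that $D>0$. Let $\bar{\mathbf d}$ be the average of $\mathbf d_0,\dots,\mathbf d_k$. Let $G$ be the matrix with columns $\mathbf g_i=\frac14(\mathbf a_i-\langle\mathbf a_i,\bar{\mathbf d}\rangle\mathbf 1)$, so that $\|\mathbf g_i\|_\infty\le\frac12$. Put
$$\mathbf p_j=4G^\dagger\mathbf d_j=\big(\langle\mathbf a_i,\mathbf d_j-\bar{\mathbf d}\rangle\big)_{i=1}^k .$$
Then $\|\mathbf p_j\|_\infty\le2$ and $\sum_{j=0}^k\mathbf p_j=\mathbf 0$.

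Fix $\mathbf u\in\mathbb B_1^k$ and consider the instance with the $2k$ columns
$$\tfrac12\mathbf 1+\tfrac14(\mathbf b\pm\mathbf g_i-G\mathbf u).$$
The convex combinations of these columns are the vectors $\frac12\mathbf 1+\frac14(\mathbf b+G(\mathbf u'-\mathbf u))$ with $\mathbf u'\in\mathbb B_1^k$. Under $f/4$, such a vector has margin $\frac12+\frac14M_f(\mathbf b+G(\mathbf u'-\mathbf u))$. Taking $\mathbf u'=\mathbf u$ shows that the optimal margin is at least $\frac12+\frac14M_f(\mathbf b)$.

All entries of the instance lie in $[0,1]$. Hence replacing the weights by their absolute values, or increasing a weight, cannot lower the margin. So there is an $\epsilon$-accurate *convex* combination of at most $s$ columns. It gives a vector $\mathbf u'\in\mathbb B_1^k$ with at most $s$ non-zero entries and
$$M_f(\mathbf b+G(\mathbf u'-\mathbf u))\ge M_f(\mathbf b)-4\epsilon .$$
By flatness, the left side is at most $M_f(\mathbf b)+\Delta+\frac14\langle\mathbf p_j,\mathbf u'-\mathbf u\rangle$ for each $j$. Therefore $\langle\mathbf p_j,\mathbf u-\mathbf u'\rangle\le20\Delta$.

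Round each entry of $\mathbf u'$ toward zero to a multiple of $\Delta/s$, and call the result $\mathbf u''$. Since $\|\mathbf u'-\mathbf u''\|_1\le\Delta$, we obtain
$$\mathbf u\in\mathbf u''+22\Delta\,Q,\qquad Q=\{\mathbf x\in\mathbb R^k:\langle\mathbf p_j,\mathbf x\rangle\le1\text{ for }j=0,\dots,k\}.$$
The number of possible vectors $\mathbf u''$ is at most
$$\binom ks2^s\binom{\lfloor s/\Delta\rfloor+s}{s}\le2^k\big(2e(1+1/\Delta)\big)^s\le4^k .$$
Thus $4^k$ translates of $22\Delta\,Q$ cover $\mathbb B_1^k$.

It remains to compare volumes. From $\mathbf p_j-\mathbf p_0=\mathbf p_j+\sum_{i=1}^k\mathbf p_i$ we get $|\det(\mathbf p_1,\dots,\mathbf p_k)|=D/(k+1)$. The map $\mathbf x\mapsto(1-\langle\mathbf p_j,\mathbf x\rangle)_{j=1}^k$ takes $Q$ onto $\{\mathbf y\ge\mathbf 0:\sum_jy_j\le k+1\}$. Hence $\mathrm{vol}(Q)=(k+1)^{k+1}/(k!\,D)$, and
$$\frac{2^k}{k!}\le4^k(22\Delta)^k\,\frac{(k+1)^{k+1}}{k!\,D}.$$
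The lemma follows because $(k+1)^{k+1}\le(4k)^k$. ■

Call a set *$(k,r)$-thin* if it is contained in
$$\{\mathbf x_0+X\mathbf z+\mathbf y:\ \mathbf z\in[-1,1]^k,\ \|\mathbf y\|_1\le r\}$$
for some vector $\mathbf x_0$ and some matrix $X$ whose $k$ columns have $\ell_1$ norm at most $2$.

**Lemma 5** *If $\Delta\ge\epsilon$, then every $\Delta$-flat set $C$ is $(k,176k\Delta)$-thin.*

**Proof:** Put $r=176k\Delta$ and fix $\mathbf d_0\in C$. Let $D_j$ be the maximum of $|\det(E^\dagger X)|$, where $E$ has $j$ columns from $\mathbb B_\infty^m$ and $X$ has $j$ columns from $C-\mathbf d_0$. Set $D_0=1$. Let $j$ be the least index with $D_{j+1}\le r^{j+1}$. Lemma 4 gives $j<k$, and minimality gives $D_j\ge r^j$. Fix $E$ and $X$ attaining $D_j$.

For $\mathbf d\in C$, let $\mathbf x=\mathbf d-\mathbf d_0$ and $\mathbf z=(E^\dagger X)^{-1}E^\dagger\mathbf x$. (If $j=0$, read $X\mathbf z=\mathbf 0$.) Cramer's rule and the maximality of $D_j$ give $\|\mathbf z\|_\infty\le1$. Now append $\mathbf x$ to $X$ and any $\mathbf a\in\mathbb B_\infty^m$ to $E$. By the Schur complement formula, the new determinant has absolute value $D_j|\langle\mathbf a,\mathbf x-X\mathbf z\rangle|$. Maximizing over $\mathbf a$ gives $\|\mathbf x-X\mathbf z\|_1\le D_{j+1}/D_j\le r$. Pad $X$ with zero columns to finish. ■

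### 3.2 Searching a thin set

Cutting plane methods handle the low-dimensional part of a thin set, and strong convexity handles the small remainder. The next lemma does both at once, so that the two costs add rather than multiply.

**Lemma 6** *Let $V\subset\mathbb R^{m+1}$ be $(k,r)$-thin and let $\delta\in(0,1]$. One can assign to each non-empty compact convex $W\subseteq V$ a center $\mathbf c(W)\in W$ with the following property. Let $V\supseteq V_1\supseteq\dots\supseteq V_T$ be non-empty compact convex sets. Assume that for each $t<T$ there is $\mathbf a_t\in\mathbb B_\infty^{m+1}$ with*
$$\langle\mathbf a_t,\mathbf x\rangle\le\langle\mathbf a_t,\mathbf c(V_t)\rangle-\delta\quad\text{for all }\mathbf x\in V_{t+1}.$$
*Then $T=O\big(k\log(2/\delta)+(k+r/\delta)^2\log m\big)$.*

**Proof:** Let $\mathbf x_0$ and $X$ witness that $V$ is thin. Put $p=1+1/\log(m+1)$ and
$$\Psi(\mathbf y)=16e^2\log(m+1)\,\|\mathbf y\|_p^2/\delta^2 .$$
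For $\mathbf z\in[-1,1]^k$, let $\psi_W(\mathbf z)=\min_{\mathbf x\in W}\Psi(\mathbf x-\mathbf x_0-X\mathbf z)$. The minimizer $\mathbf x_W(\mathbf z)$ is unique and depends continuously on $\mathbf z$. Since $\|\cdot\|_1\le e\|\cdot\|_p$, Lemma 12 in the appendix gives
$$\Psi(\mathbf x-\mathbf x_0-X\mathbf z)\ge\psi_W(\mathbf z)+16\|\mathbf x-\mathbf x_W(\mathbf z)\|_1^2/\delta^2\quad\text{for all }\mathbf x\in W.\tag{3}$$
Define the potential
$$Z(W)=\int_{[-1,1]^k}e^{-\psi_W(\mathbf z)}\,d\mathbf z,\qquad Z(\emptyset)=0 .$$
Draw $\mathbf z$ with density $e^{-\psi_W}/Z(W)$ and set $\mathbf c(W)=\mathbb E\,\mathbf x_W(\mathbf z)$.

We claim that each cut multiplies the potential by at most $2/3$. Fix $W=V_t$ and $\mathbf a=\mathbf a_t$. Let $\phi=\langle\mathbf a,\mathbf x_W(\mathbf z)\rangle$, which has mean $\bar\phi=\langle\mathbf a,\mathbf c(W)\rangle$. Define
$$\Gamma(u)=Z\big(W\cap\{\mathbf x:\langle\mathbf a,\mathbf x\rangle\ge u\}\big)/Z(W).$$
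The minimum of $\Psi(\mathbf x-\mathbf x_0-X\mathbf z)$ over the set in the numerator is jointly convex in $(\mathbf z,u)$. So $\Gamma$ is log-concave, by Lemma 13.

Next, $\Gamma(u)\ge F(u):=\Pr[\phi\ge u]$, because the integrand is unchanged whenever $\phi\ge u$. Also $\Pr[F(\phi)\le x]\le x$ for $x\in[0,1]$, which gives $\mathbb E\log F(\phi)\ge\int_0^1\log x\,dx=-1$. By Jensen's inequality,
$$\log\Gamma(\bar\phi)\ge\mathbb E\log\Gamma(\phi)\ge-1 .$$

Let $q=\Pr[\phi\ge\bar\phi-\delta/2]$. If $\phi<\bar\phi-\delta/2$, then every $\mathbf x$ with $\langle\mathbf a,\mathbf x\rangle\ge\bar\phi$ is at $\ell_1$ distance at least $\delta/2$ from $\mathbf x_W(\mathbf z)$. Eq. (3) therefore gives $\Gamma(\bar\phi)\le q+e^{-4}$, and so $q\ge e^{-1}-e^{-4}$.

If instead $\phi\ge\bar\phi-\delta/2$, then every point of $V_{t+1}$ is at distance at least $\delta/2$ from $\mathbf x_W(\mathbf z)$. Using Eq. (3) again,
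$$Z(V_{t+1})\le(1-q+qe^{-4})Z(V_t)\le\tfrac23Z(V_t).$$
This proves the claim.

Clearly $Z(V_1)\le2^k$. To bound $Z(V_T)$ from below, take a point $\mathbf x=\mathbf x_0+X\mathbf z^*+\mathbf y$ of $V_T$, with $\mathbf z^*\in[-1,1]^k$ and $\|\mathbf y\|_1\le r$. The points $\mathbf z$ of the cube with $\|\mathbf z-\mathbf z^*\|_\infty\le\delta$ have volume at least $\delta^k$, and they satisfy $\|\mathbf x-\mathbf x_0-X\mathbf z\|_p\le r+2k\delta$. Hence
$$\delta^k\exp\big(-16e^2\log(m+1)(r/\delta+2k)^2\big)\le Z(V_T)\le(2/3)^{T-1}2^k .$$
Taking logarithms completes the proof. ■

### 3.3 The boosting algorithm

The algorithm, given in Fig. 1, keeps a solution $\mathbf w$ and an upper bound $U$ on $\rho$. Each phase either raises the margin or lowers $U$. An extra coordinate $\xi$ tracks the value of $f$, which need not be Lipschitz.

> **Initialize:** $\mathbf w=\mathbf 0$ and $U=M_f(\mathbf 0)+1$.
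>
> **Phase:** Put $\mathbf b=A\mathbf w$, $L=M_f(\mathbf b)$ and $\Delta=U-L$. If $\Delta\le\epsilon$, output $\mathbf w$. Otherwise let
> $$V_1=\{(\mathbf d,\xi):\mathbf d\in\mathbb S^m,\ f(\mathbf d)+\langle\mathbf d,\mathbf b\rangle-L\le\xi\le\Delta/3\}.$$
> **For** $t=1,2,\dots$
>
> 1. Let $(\mathbf d_t,\xi_t)=\mathbf c(V_t)$, using Lemma 6 with $V=V_1$ and $\delta=\Delta/6$.
> 2. Submit $\mathbf d_t$. Let $\mathbf a_t$ be the returned column, signed so that $\langle\mathbf d_t,\mathbf a_t\rangle\ge0$.
> 3. If $\xi_t+\langle\mathbf d_t,\mathbf a_t-\mathbf b\rangle\le2\Delta/3$, set $U=L+2\Delta/3$ and start a new phase.
> 4. Let $V_{t+1}=V_t\cap\{(\mathbf d,\xi):\xi+\langle\mathbf d,\mathbf a_t-\mathbf b\rangle\le\Delta/3\}$.
> 5. If $V_{t+1}=\emptyset$, maximize $M_f$ over $\mathrm{conv}\{\mathbf b,\mathbf a_1,\dots,\mathbf a_t\}$, replace $\mathbf w$ by the corresponding weights, and start a new phase.

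*Figure 1: A booster whose number of calls is controlled by sparsity.*

**Proof:** [of Thm. 3] Initially $L\le\rho\le U$ and $\Delta=1$. We show that each phase preserves $L\le\rho\le U$ and multiplies $\Delta$ by at most $2/3$.

If the phase ends in step 3, then Eq. (2) and the definition of $V_1$ give
$$\rho\le f(\mathbf d_t)+\langle\mathbf d_t,\mathbf a_t\rangle\le L+\xi_t+\langle\mathbf d_t,\mathbf a_t-\mathbf b\rangle\le L+2\Delta/3 .$$

Suppose that it ends in step 5. For each $\mathbf d\in\mathbb S^m$ with $f(\mathbf d)<\infty$, the point $(\mathbf d,\,f(\mathbf d)+\langle\mathbf d,\mathbf b\rangle-L)$ violates a constraint of $V_{t+1}$. That is, $f(\mathbf d)+\langle\mathbf d,\mathbf a\rangle>L+\Delta/3$ for some $\mathbf a\in\{\mathbf b,\mathbf a_1,\dots,\mathbf a_t\}$. By Eq. (1), the new solution has margin at least $L+\Delta/3$. It lies in $\mathbb B_1^n$ and uses only columns already received.

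So there are $O(\log(1/\epsilon))$ phases, and the output is $\epsilon$-accurate.

We now count the calls in one phase. The set $V_1$ is non-empty, compact and convex. Its projection on the $\mathbf d$ coordinates is $\Delta$-flat, and $0\le\xi\le\Delta/3$ on it. By Lemma 5, $V_1$ is $(k,177k\Delta)$-thin. Whenever step 4 is reached, the vector $\frac12(\mathbf a_t-\mathbf b,1)\in\mathbb B_\infty^{m+1}$ satisfies the condition of Lemma 6 with $\delta=\Delta/6$. The phase therefore makes $O(k\log(1/\epsilon)+k^2\log m)=O(k^2\log m)$ calls. Since $k=O(s\log(1/\epsilon))$, the theorem follows. ■

The algorithm submits only distributions on which $f$ is finite. Its analysis uses the weak learner only through the inequality $f(\mathbf d_t)+\langle\mathbf d_t,\mathbf a_t\rangle\ge\rho$. The upper bound thus holds for any weak learner with this guarantee.

## 4 A relaxation with a quadratic gap

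We now show that the exponent in Thm. 3 cannot be lowered.

**Theorem 7** *Let $\epsilon\in(0,1/12]$, let $N\ge1$ be an integer, and put $\Lambda=2\exp(144N\epsilon^2)$. There are $m\le(N\Lambda/\epsilon)^{O(1)}$ and a relaxation $f$ in the family of [SSS08], the indicator function of a norm ball in $\mathbb R^m$, with the following properties.*

*(i) $S(f,\epsilon)=O\big(\Lambda\sqrt{N\log(N\Lambda)}\big)$.*

*(ii) There is a distribution over instances, each with $\rho\ge5.5\epsilon$, on which every randomized booster making at most $N$ calls attains margin at most $4\epsilon$ with probability at least $9/10$. Here ties are broken by a fixed order of the columns. In particular, $T(f,\epsilon)>N$.*

The instances in (ii) are real-valued and have a very large number of columns. Both features are allowed in the iteration bound of [SSS08]. Before the proof we record three choices of $N$.

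**Corollary 8** *Fix $\alpha,\eta\in(0,1]$. For all sufficiently small $\epsilon$, each of the following holds for some constraint relaxation in the family of [SSS08] with $m=\mathrm{poly}(1/\epsilon)$.*

*(a) $S(f,\epsilon)=O(\sqrt{\log(1/\epsilon)}/\epsilon)$ and $T(f,\epsilon)=\Omega(1/\epsilon^2)$.*

*(b) $S(f,\epsilon)\le\epsilon^{-\alpha}$ and $T(f,\epsilon)=\Omega(\epsilon^{-2\alpha}/\log(1/\epsilon))$.*

*(c) $S(f,\epsilon)\le\epsilon^{-1-\eta}$ and $T(f,\epsilon)=\Omega(\eta\log(m)/\epsilon^2)$.*

**Proof:** For (a), take $N=\lfloor1/(144\epsilon^2)\rfloor$. For (b), take $N=\lfloor c'\epsilon^{-2\alpha}/\log(1/\epsilon)\rfloor$ with a small absolute constant $c'$. In both cases $\Lambda\le2e$. For (c), take $N=\lfloor\eta\log(1/\epsilon)/(288\epsilon^2)\rfloor$, so that $\Lambda\le2\epsilon^{-\eta/2}$. ■

The admissible distributions will be indexed by the paths of a tree of depth $N$. A booster will have to discover a hidden path one node at a time. A fixed collection of hypotheses, in contrast, is correlated with few nodes of the tree, and this will make it easy to sparsify.

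### 4.1 The construction

We use the parameters
$$\theta=12\epsilon,\quad\tau=\frac{\epsilon}{5(N+1)},\quad\kappa=\frac1{\lceil8\Lambda/\epsilon\rceil},\quad\delta=\frac{\kappa\tau^2}2,\quad B=\Big\lceil\frac{20N^2}{\kappa\tau^3}\Big\rceil,$$
and the normalized inner product $[\mathbf x,\mathbf y]=\langle\mathbf x,\mathbf y\rangle/m$.

Consider the complete $B$-ary tree of depth $N$. A *path* $\pi$ is the set of the $N$ non-root nodes leading to a leaf. Give each non-root node $v$ a sign vector $\mathbf g_v\in\{\pm1\}^m$. Put $\mathbf D_{\rm root}=\mathbf 1$, and for a child $v$ of $u$ define
$$h_{v,i}=\begin{cases}g_{v,i}\,D_{u,i}&\text{if }D_{u,i}\le\Lambda,\\0&\text{otherwise,}\end{cases}\qquad\quad\mathbf D_v=\mathbf D_u-\theta\,\mathbf h_v .$$
This is a multiplicative update in which a weight is frozen once it exceeds $\Lambda$. Since $\theta\le1$, we have $0\le D_{v,i}\le2\Lambda$ and $|h_{v,i}|\le\Lambda$. The vector at the end of $\pi$ is
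$$\mathbf D_\pi=\mathbf 1-\theta\sum_{v\in\pi}\mathbf h_v .\tag{4}$$

**Lemma 9** *There are $m\le(N\Lambda/\epsilon)^{O(1)}$, with $\kappa m$ an integer, and a choice of the sign vectors such that:*

*(a) $|[\mathbf D_\pi,\mathbf 1]-1|\le\delta$ for every path $\pi$;*

*(b) $|[\mathbf g_v,\mathbf g_{v'}]|\le\delta$ and $|[\mathbf h_v,\mathbf h_{v'}]|\le\delta$ whenever $v\ne v'$;*

*(c) $-\theta-\delta\le[\mathbf D_\pi,\mathbf g_v]\le-\theta/2+\delta$ whenever $v\in\pi$.*

**Proof:** Choose all signs independently and uniformly. We compute expectations in one coordinate and omit its index. The sign $g_v$ is independent of the weight at the parent of $v$. So $\mathbb Eh_v=0$ and $\mathbb ED_v=1$.

Let $v\ne v'$. Averaging over $g_{v'}$ gives $\mathbb Eg_vg_{v'}=\mathbb Eg_vh_{v'}=0$. One of the two nodes is not an ancestor of the other, and averaging over its sign gives $\mathbb Eh_vh_{v'}=0$.

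For a child $v$ of $u$ we have $\mathbb ED_v^2\le(1+\theta^2)\mathbb ED_u^2$. Thus $\mathbb ED_u^2\le e^{\theta^2N}=\Lambda/2$ at every node, and
$$1\ge\mathbb Eg_vh_v=1-\mathbb E\big[D_u1_{\{D_u>\Lambda\}}\big]\ge1-\mathbb ED_u^2/\Lambda\ge\tfrac12 .$$
By Eq. (4), $\mathbb ED_\pi g_v\in[-\theta,-\theta/2]$ for $v\in\pi$.

Each inner product in the lemma is an average of $m$ independent terms bounded in absolute value by $\Lambda^2$. By Hoeffding's inequality, it deviates from its mean by more than $\delta$ with probability at most $2\exp(-m\delta^2/(2\Lambda^4))$. There are at most $4B^{2N+2}$ such inner products. A union bound therefore succeeds for a suitable multiple $m$ of $1/\kappa$ of order $\Lambda^4N\log(B)/\delta^2$. ■

Fix such vectors and let $\mathbf d_\pi=\mathbf D_\pi/\|\mathbf D_\pi\|_1$. By Lemma 9(a),
$$\|\mathbf d_\pi\|_\infty\le4\Lambda/m,\qquad\big|\langle\mathbf d_\pi,\mathbf a\rangle-[\mathbf D_\pi,\mathbf a]\big|\le\delta\quad\text{for all }\mathbf a\in\mathbb B_\infty^m.\tag{5}$$

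Let $\mathcal K$ be the convex hull of $\frac12\mathbb B_1^m$ and the boxes $\{\mathbf x:|x_i|\le d_{\pi,i}\text{ for all }i\}$, one for each path. Let $f$ be the indicator function of $\mathcal K$. The set $\mathcal K$ is the unit ball of a norm that is invariant under sign changes of the coordinates. The dual norm $f^\star$ has the same invariance, so it does not increase when a coordinate is shrunk. Hence $f$ belongs to the family of [SSS08].

Every point of the generating sets has coordinate sum at most $1$, with equality only at the points $\mathbf d_\pi$. So $\mathcal K\cap\mathbb S^m$ is the convex hull of these points, and
$$M_f(\mathbf z)=\min_\pi\langle\mathbf d_\pi,\mathbf z\rangle .\tag{6}$$

### 4.2 Every instance has a sparse solution

**Proof:** [of Thm. 7(i)] Let $A$ have columns $\mathbf a_j$, and let $\mathbf w$ be optimal. By negating columns we may assume that $\mathbf w\ge\mathbf 0$. Put $\tau_0=1/(100N)$, and note that $\delta\le\tau_0^2/2$ and $\delta\le\epsilon/8$. Define $\alpha_{v,j}=[\mathbf a_j,\mathbf h_v]$ if this number has absolute value at least $\tau_0$, and $\alpha_{v,j}=0$ otherwise. Lemma 15 in the appendix gives
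$$\sum_v\alpha_{v,j}^2\le2\Lambda^2\quad\text{for every }j.\tag{7}$$
Consider the linear functions
$$F_\pi(\mathbf w)=\sum_jw_j\Big([\mathbf a_j,\mathbf 1]-\theta\sum_{v\in\pi}\alpha_{v,j}\Big).$$
By Eqs. (4) and (5), on $\mathbb B_1^n$ the function $F_\pi(\mathbf w)$ differs from $\langle\mathbf d_\pi,A\mathbf w\rangle$ by at most $\delta+\theta N\tau_0\le\epsilon/4$. By Eq. (6), it suffices to sparsify $\mathbf w$ while changing each $F_\pi$ by at most $\epsilon/2$.

We describe one step. Suppose that $\mathbf w$ has $s\ge256$ non-zero entries. Let $J$ index the $k=\lceil s/2\rceil$ smallest of them, each of which is at most $2/s$. Let $Y$ be the matrix with entries $w_j\alpha_{v,j}$, whose rows are indexed by nodes and whose columns are indexed by $J$. By Eq. (7), $Y$ has at most $2k\Lambda^2/\tau_0^2$ non-zero rows, and its squared Frobenius norm is at most $8k\Lambda^2/s^2$.

Let $E\subseteq\mathbb R^J$ be the subspace orthogonal to the following vectors:

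- the top $\lfloor k/64\rfloor$ right singular vectors of $Y$;
- the two vectors $(w_j)_{j\in J}$ and $(w_j[\mathbf a_j,\mathbf 1])_{j\in J}$.

There are at most $k/32$ of these vectors. On $E$, the operator norm of $Y$ is at most $\sqrt{512}\,\Lambda/s\le23\Lambda/s$.

Let $\mathbf y_\pi$ be the projection onto $E$ of the sum of the rows of $Y$ indexed by $\pi$. The indicator vector of $\pi$ has Euclidean norm $\sqrt N$, so $\|\mathbf y_\pi\|_2\le23\Lambda\sqrt N/s$.

We now use the tree structure. The set of non-zero rows on a path, if it is non-empty, is determined by its deepest node. So although there are $B^N$ paths, there are at most $2k\Lambda^2/\tau_0^2$ distinct non-zero vectors $\mathbf y_\pi$.

Apply Lemma 14 with threshold $\beta=4\sqrt{\log(64\Lambda^2/\tau_0^2)}$ for these vectors, and threshold $0$ for the vectors defining $E$. Each of the two groups contributes at most $k/32$ to the sum in that lemma. We obtain $\mathbf x\in E\cap[-1,1]^J$ with at least $k/2$ entries equal to $\pm1$ and
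$$|\langle\mathbf x,\mathbf y_\pi\rangle|\le23\beta\Lambda\sqrt N/s\quad\text{for all }\pi .$$
Negating $\mathbf x$ if necessary, at least $k/4$ of its entries equal $-1$.

Replace $w_j$ by $w_j(1+x_j)$ for $j\in J$. The weights stay non-negative and keep their sum, and at most $7s/8$ of them are non-zero. Each $F_\pi$ changes by $\theta|\langle\mathbf x,\mathbf y_\pi\rangle|\le23\theta\beta\Lambda\sqrt N/s$.

Repeat the step while $s>s_0:=\lceil4416\,\beta\Lambda\sqrt N\rceil$. The values of $1/s$ over all steps sum to at most $8/s_0$. So each $F_\pi$ changes in total by at most $184\,\theta\beta\Lambda\sqrt N/s_0\le\epsilon/2$. Since $\beta=O(\sqrt{\log(N\Lambda)})$, part (i) follows. ■

### 4.3 Sparse solutions are hard to find

The hard instance will have one group of columns for each node of a hidden path. A booster may submit a distribution concentrated on a few examples, far outside $\mathcal K$. Such a distribution can be strongly correlated with many of the vectors $\mathbf g_v$, and could reveal deep nodes too early. To prevent this, we let the weak learner change a few signs. All groups then do equally well on the concentrated part of any query.

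Let $q=\kappa m$. For $\mathbf g\in\{\pm1\}^m$ and $\mathbf d\in\mathbb S^m$, let $H(\mathbf g,\mathbf d)$ be the maximum of $\langle\mathbf d,\mathbf x\rangle$ over the sign vectors $\mathbf x$ that differ from $\mathbf g$ in at most $q$ entries.

**Lemma 10** *For every $\mathbf d\in\mathbb S^m$ there is a number $H_0(\mathbf d)\ge0$ such that all but at most $2/(\kappa\tau^3)$ nodes $v$ satisfy*
$$|H(\mathbf g_v,\mathbf d)-H_0(\mathbf d)|\le2\tau\quad\text{and}\quad|H(-\mathbf g_v,\mathbf d)-H_0(\mathbf d)|\le2\tau .$$

**Proof:** Let $c_i=d_i$ if $g_i=-1$, and $c_i=0$ otherwise. Then $H(\mathbf g,\mathbf d)$ is $\langle\mathbf d,\mathbf g\rangle$ plus twice the sum of the $q$ largest $c_i$. This sum equals $\min_{\lambda\ge0}(q\lambda+\sum_i[c_i-\lambda]_+)$. The minimum is attained at the $q$th largest $c_i$, which is at most $1/q$.

Write $\mathbf d^\lambda$ for the vector with entries $\min\{d_i,\lambda\}$. Since $2[c_i-\lambda]_+=(1-g_i)[d_i-\lambda]_+$, we get
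$$H(\mathbf g,\mathbf d)=\min_{0\le\lambda\le1/q}\Big(2q\lambda+\sum_i[d_i-\lambda]_++\langle\mathbf g,\mathbf d^\lambda\rangle\Big).$$
Let $H_0(\mathbf d)$ be the same minimum without the last term. It suffices to count the nodes for which $|\langle\mathbf g_v,\mathbf d^\lambda\rangle|>2\tau$ for some $\lambda\le1/q$.

The vector $\mathbf d^\lambda$ is continuous and coordinatewise non-decreasing in $\lambda$. Choose one $\lambda\le1/q$ for each positive multiple of $\tau$ attained by $\|\mathbf d^\lambda\|_1$ in this range. This gives at most $1/\tau$ values. Every $\mathbf d^\lambda$ with $\lambda\le1/q$ is within $\ell_1$ distance $\tau$ of a chosen vector or of $\mathbf 0$. Hence each node being counted has $|\langle\mathbf g_v,\mathbf d^\lambda\rangle|\ge\tau$ for a chosen $\lambda$.

Fix a chosen $\lambda$ and put $\mathbf y=m\,\mathbf d^\lambda$. Then $[\mathbf y,\mathbf g_v]=\langle\mathbf g_v,\mathbf d^\lambda\rangle$ and $[\mathbf y,\mathbf y]\le m/q=1/\kappa$. Since $\delta/\kappa=\tau^2/2$, Lemma 15 shows that at most $2/(\kappa\tau^2)$ nodes have $|[\mathbf y,\mathbf g_v]|\ge\tau$. Summing over the chosen values completes the proof. ■

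We say that $\mathbf d$ *exposes* the exceptional nodes of Lemma 10.

Put $\gamma_t=\theta-5t\tau$, so that $12\epsilon>\gamma_1>\dots>\gamma_{N+1}=11\epsilon$. For a path $\pi=(v_1,\dots,v_N)$, the instance $A_\pi$ has the following columns.

- For each $t\le N$ and each set $I$ of at most $q$ examples, there is a column $\frac12(\mathbf x+\gamma_t\mathbf 1)$, where $\mathbf x$ is $\mathbf g_{v_t}$ with the signs in $I$ reversed. Its index is $(t,I)$, and we say that it has *level* $t$.
- There is one *final* column, $\frac12\gamma_{N+1}\mathbf 1$.

All entries lie in $[-1,1]$, and the set of indices does not depend on $\pi$.

**Lemma 11** *The instance $A_\pi$ has the following properties.*

*(a) Its optimal margin is at least $5.5\epsilon$. Every $\mathbf w\in\mathbb B_1^n$ that does not use the final column has margin at most $4\epsilon$.*

*(b) Let $t\le N$. If $\mathbf d$ exposes none of $v_t,\dots,v_N$, then every column of largest edge under $\mathbf d$ has level at most $t$.*

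**Proof:** (a) The final column alone has margin $5.5\epsilon$. Consider a column $\frac12(\mathbf x+\gamma_t\mathbf 1)$ of level $t$. By Eq. (5), reversing at most $q$ signs changes an inner product with $\mathbf d_\pi$ by at most $8\kappa\Lambda\le\epsilon$. Together with Lemma 9(c) and $2\delta\le\epsilon$, this gives $\langle\mathbf d_\pi,\mathbf x\rangle\in[-14\epsilon,-4\epsilon]$. So the inner product of the column with $\mathbf d_\pi$ lies in $[-1.5\epsilon,4\epsilon]$. The claim follows from Eq. (6).

(b) Twice the largest edge at level $j$ equals
$$\max\{H(\mathbf g_{v_j},\mathbf d)+\gamma_j,\ H(-\mathbf g_{v_j},\mathbf d)-\gamma_j\}.$$
For $j\ge t$, this is within $2\tau$ of $H_0(\mathbf d)+\gamma_j$. It is thus at least $H_0(\mathbf d)+\gamma_t-2\tau$ for $j=t$, and at most $H_0(\mathbf d)+\gamma_t-3\tau$ for $j>t$. Twice the edge of the final column is $\gamma_{N+1}\le\gamma_t-5\tau$. This is also smaller than the value at level $t$, because $H_0(\mathbf d)\ge0$. ■

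**Proof:** [of Thm. 7(ii)] Choose $\pi$ uniformly at random and use the instance $A_\pi$. Fix the random bits of the booster. We may assume that it makes exactly $N$ calls.

Consider a modified run in which call $t$ is answered by the best column among levels $1,\dots,t$, with the same order for breaking ties. In this run, the query $\mathbf d_t$ depends only on $v_1,\dots,v_{t-1}$. For $j\ge t$, conditionally on $v_1,\dots,v_{j-1}$, the node $v_j$ is uniform among $B$ children. By Lemma 10, $\mathbf d_t$ exposes $v_j$ with probability at most $2/(\kappa\tau^3B)$.

There are at most $N^2$ pairs $t\le j$. By the choice of $B$, with probability at least $9/10$ no such exposure occurs. On this event, Lemma 11(b) and induction on $t$ show that the true run coincides with the modified run. The booster then never receives the final column, and by Lemma 11(a) its margin is at most $4\epsilon$. Averaging over the random bits completes the proof. ■

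## 5 Discussion

For constraint relaxations, the number of boosting iterations lies between the sparsity and its square, up to logarithmic factors. The hard margin is at the lower end of this range, and the relaxations of Sec. 4 are at the upper end. For the relaxation of Corollary 8(a), pruning a trained predictor can always reduce its size to nearly the square root of the worst-case number of calls, and no booster can obtain the same saving in calls.

Three questions remain open. First, the algorithm of Fig. 1 uses a maximal determinant, and we do not know whether its guarantee can be achieved in polynomial time. Second, we do not know whether $f/4$ can be replaced by $f$ in Thm. 3 for general penalties. Third, the logarithmic factors in the upper and lower bounds do not match.

## A Technical lemmas

The first three lemmas are known. The first is the standard form of the 2-uniform convexity of $\ell_p$; see [BCL94].

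**Lemma 12** *For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$. Consequently, if $\mathbf x^*$ minimizes $\|\mathbf x-\mathbf y\|_p$ over a closed convex set, then every $\mathbf x$ in that set satisfies*
$$\|\mathbf x-\mathbf y\|_p^2\ge\|\mathbf x^*-\mathbf y\|_p^2+(p-1)\|\mathbf x-\mathbf x^*\|_p^2 .$$

**Lemma 13 (Prékopa [Pré73])** *If $g(\mathbf z,u)$ is log-concave on $\mathbb R^k\times\mathbb R$, then $u\mapsto\int g(\mathbf z,u)\,d\mathbf z$ is log-concave.*

The next lemma is the main partial coloring lemma of [LM15] (Theorem 4 in the arXiv version), started at the origin. The original gives entries arbitrarily close to $\pm1$, and the form below follows by compactness.

**Lemma 14 (Lovett and Meka)** *Let $\mathbf y_1,\dots,\mathbf y_M\in\mathbb R^k$, and let the thresholds $\beta_1,\dots,\beta_M\ge0$ satisfy $\sum_i\exp(-\beta_i^2/16)\le k/16$. Then there is $\mathbf x\in[-1,1]^k$, with at least $k/2$ entries equal to $\pm1$, such that $|\langle\mathbf x,\mathbf y_i\rangle|\le\beta_i\|\mathbf y_i\|_2$ for all $i$.*

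The last lemma is a routine variant of Bessel's inequality for nearly orthogonal vectors.

**Lemma 15** *Let $(\mathbf x_v)$ be a finite family with $[\mathbf x_v,\mathbf x_v]\le K$ and $|[\mathbf x_v,\mathbf x_{v'}]|\le\delta$ for $v\ne v'$. Let $[\mathbf y,\mathbf y]\le R$, and let $\tau>0$ satisfy $\delta R\le\tau^2/2$. Then*
$$\sum_{v:\,|[\mathbf y,\mathbf x_v]|\ge\tau}[\mathbf y,\mathbf x_v]^2\le2KR .$$

**Proof:** Denote the sum by $Q$. Let $\alpha_v=[\mathbf y,\mathbf x_v]$ for the indices in the sum, and $\alpha_v=0$ for the rest. Then $\sum_v|\alpha_v|\le Q/\tau$. By the Cauchy–Schwarz inequality,
$$Q^2=\Big[\mathbf y,\sum_v\alpha_v\mathbf x_v\Big]^2\le R\big(KQ+\delta Q^2/\tau^2\big)\le RKQ+Q^2/2 .$$
Rearranging gives the claim. ■
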